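# The Trade-off Between Size, Search and Replanning in MDP Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies of factored Markov Decision Processes (MDPs) do not always have polynomial size, unless the polynomial hierarchy collapses. An agent can respond by storing more, searching during execution, replanning, or giving up reward. We determine the worst-case exchange rates among these four options, up to a polynomial factor per plan. The result is for finite-horizon MDPs with nonnegative rewards whose outcomes can be listed, and for agents that access the MDP as a black box. In particular, with B actions, B listed outcomes per action and horizon T, an optimal policy always has a circuit of size about B^{2T/3}, although its tree may have B^T leaves. No black-box construction achieves a smaller exponent.

## Introduction

A policy of an MDP can be drawn as a tree that branches on the outcomes of the actions. If each action has B outcomes and the horizon is T, the tree may have B^T leaves. Liberatore (2002; 2004) asked whether circuits can always replace this tree by something polynomial, and proved that they cannot unless the polynomial hierarchy collapses. He pointed to two ways out: recomputing the best action at every step, and using a small suboptimal policy.

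This leaves a quantitative question. Must a circuit ever be as large as the tree? How much smaller can it be if the agent replans twice, or ten times, or accepts a fraction of the optimal reward?

We answer this question for MDPs with A actions, nonnegative rewards, and at most B outcomes per action, listed by a circuit. Suppose that:

- an unrestricted planner hands the agent at most p plans during a run;
- each plan takes about B^k bits;
- the agent makes about (AB)^h calls to the MDP to choose an action.

If pk + h ≥ T, the agent can be optimal. Otherwise, it can secure a fraction

$$\min(A,B)^{-(T-pk-h)}$$

of the optimal reward. The construction is elementary. Our main theorem is its converse: an agent that accesses the MDP as a black box cannot guarantee more, up to a polynomial factor per plan. This holds even if the planner watches the run and interrupts whenever it likes. Thus the four resources simply add up, and no way of combining them does better.

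We then show that the rate at which search replaces storage depends on the kind of MDP. For two actions, two outcomes and no replanning, the worst-case black-box size of an optimal policy circuit is 2^{(α+o(1))T}, where α is as follows.

| MDPs | α |
|---|---|
| transition probabilities can only be evaluated | 1 |
| outcomes can be listed | 2/3 |
| outcomes can be listed, and the task is to reach a goal that can be reached surely | 0.6011… |

The upper bounds hold for ordinary circuits. The lower bounds are unconditional, but black-box. For ordinary circuits we prove a weaker statement about replanning: if T^{1−ε} polynomial-size plans always suffice for optimality, then one suffices, and the polynomial hierarchy collapses.

## Preliminaries

An MDP is a tuple M = ⟨𝒮, s₀, 𝒜, t, r⟩ with a horizon T. States are assignments to Boolean variables. The circuit t(s, s′, a) gives the probability that action a leads from s to s′. All probabilities have a common denominator, written in binary. The circuit r gives the reward of a state, a nonnegative integer. The reward of a run is the sum of the rewards of its states.

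There are A ≥ 2 actions, and each has at most B ≥ 2 outcomes of positive probability in each state. We set

$$d=\min(A,B).$$

The MDP has *listed outcomes* if a further circuit, given s and a, produces these outcomes. Such MDPs are called bounded-action in (Liberatore 2004), and include the ones used in Liberatore's hardness proof. We denote by N the size of the instance, with A, B and T counted in unary. Logarithms are in base 2.

A *history* is an initial part of a run, including its states and actions. A policy maps histories to actions. We write V\*(u) for the largest expected reward of the whole run, given that it begins with the history u. We write V\* for this value at the start.

## Plans and Black Boxes

We need a model that covers both planning once and planning at every step.

**Definition 1 (strategies)** *An* executor *is a deterministic procedure that receives a string, called a* plan, *and a history, and outputs an action. A* strategy *assigns a plan to every history; the action executed there is the one the executor computes from that plan. The strategy* uses p plans *if the assigned plan changes at most p − 1 times along each of its runs.*

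The assignment of plans need not be efficient. It represents a planner with unlimited power and full knowledge of the MDP. A strategy with one plan is a compiled policy. Circuits are the special case in which the executor evaluates the circuit described by the plan.

Optimal actions can be computed in polynomial space. A superpolynomial lower bound for ordinary circuits would therefore prove PSPACE ⊄ P/poly. To obtain exact exponents, we restrict the way the MDP is accessed.

**Definition 2 (black-box executors)** *A* black-box *executor is chosen before the MDP and accesses its functions only through queries. It may depend on the numerical parameters, and its other computation is free. An* oracle circuit *is a circuit that may contain gates for these functions.*

The plans may still depend on the MDP in any way. The size of a circuit counts gates and wires. An oracle circuit of size z with v inputs makes at most z queries, and is described by O(z log(z+v)) bits.

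## Most of the Tree Need Not Be Stored

The upper bound divides the run into three phases.

```
| table | table | ... | table |  fixed sequence  |  search  |
  k steps each, p tables           j steps          h steps
```
*Figure 1: The strategy of Theorem 1.*

The cost of the middle phase is given by the following lemma.

**Lemma 1** *For every history u with at least j steps left, there is a sequence of j actions such that executing it regardless of the outcomes, and then continuing optimally, gives expected reward at least d^{−j}V\*(u).*

*Proof.* Run a deterministic optimal policy from u for j steps. Then V\*(u) = Σ_w Pr(w)V\*(w), where w ranges over at most B^j histories. Group these histories by their last j actions. There are at most min(A^j, B^j) = d^j groups, so one of them contributes at least d^{−j}V\*(u).

Executing the actions of this group blindly reaches each of its histories with the same probability as before. All other histories contribute nonnegative reward. □

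**Theorem 1** *Let M have listed outcomes and nonnegative rewards. Let p ≥ 1 and k, j, h ≥ 0 be integers with pk + j + h ≥ T. There is a strategy with p plans and expected reward at least d^{−j}V\*, in which each plan takes B^k·poly(N) bits and each action takes (AB)^h·poly(N) black-box queries. The plans can also be given as ordinary circuits of size (B^k + (AB)^h)·poly(N).*

*Proof.* All phases are cut off at the horizon. At times 0, k, …, (p−1)k, the planner supplies a table with the next k levels of the tree of an optimal policy. The last table also stores, at each of its at most B^k leaves, the sequence given by Lemma 1. If k = 0, there is a single table with a single leaf.

The executor follows the tables and then the stored sequence. At most h steps remain after that. In each of them it finds an optimal action by backward induction over all actions and outcomes. This involves O((AB)^h) histories, and all numbers have polynomially many bits. The reward bound follows by averaging Lemma 1 over the histories at which the tables end.

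A circuit for a table compares its input with each stored history. A circuit for the search has one polynomial-size component for each node of the search tree. □

Balancing the two terms of the circuit size leads to the exponent

$$\alpha=\left(\frac{p}{\log B}+\frac{1}{\log AB}\right)^{-1}.$$

**Corollary 1** *Every MDP with listed outcomes has an optimal strategy with p plans, each a circuit of size 2^{αT}·poly(N). If A = B, this size is B^{2T/(2p+1)}·poly(N).*

*Proof.* Take j = 0, k = ⌈αT/log B⌉ and h = ⌈αT/log AB⌉. □

## The Trade-off Cannot Be Improved

Theorem 1 uses each resource in isolation. A better strategy might store hints that speed up the search, or replan only when it is about to make a mistake. We now show that this gains at most a polynomial factor per plan.

The MDP of the proof has the following components.

**States:** the sequences of at most T pairs, each made of an action and an outcome in {1, …, B}; those of length T are *terminal*;

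**Initial state:** the empty sequence;

**Actions:** 1, …, A;

**Transition function:** in a nonterminal state, action a appends (a, x), with x uniformly random;

**Reward function:** 0 on nonterminal states, and 0 or 1 on terminal states.

**Theorem 2** *Let k, h ≥ 0 be real. Fix a black-box executor that takes plans of at most B^k bits and makes at most (AB)^h queries per action. There is a reward function for the above MDP such that V\* > 0 and, for every p ≥ 1, every strategy with p plans has expected reward at most*

$$(ABT)^{13p}\; d^{\,pk+h-T}\; V^*.$$

We choose the reward function at random. Put L = B^k and q = (AB)^h. Let h′ be the least integer with (AB)^{h′} ≥ qdT². Then

$$d^{\,h'-h}\le d^2T^2. \tag{1}$$

If h′ ≥ T, the factor multiplying V\* in the theorem is at least 1, and there is nothing to prove. We therefore assume n = T − h′ ≥ 1, and put

$$\rho=(AB)^{-h'}\le \frac{1}{qdT^2}.$$

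A *node* is a sequence of outcomes. For each node x of length less than n, draw a *secret action* σ(x) uniformly. A state is *faithful* if each action in its first n positions is the secret action of the outcomes preceding it. For |x| ≤ n, let s(x) be the unique faithful state with outcomes x.

Each terminal state is declared *open* with probability ρ. All these random choices are independent. **A terminal state has reward 1 if it is both faithful and open.**

The agent must thus follow a secret policy for n steps, and a query reveals something about this policy only if it finds an open state.

For a plan P, a node x and 1 ≤ ℓ ≤ n − |x|, let f(P, x, ℓ) be the probability that P, started in s(x), executes ℓ secret actions in a row. This probability is over the outcomes only.

**Lemma 2** *Let Γ = 132·d²T³B·d^k. With probability at least 7/8 over the reward function, f(P, x, ℓ) ≤ Γd^{−ℓ} holds for all P, x and ℓ.*

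*Proof.* Fix P, x and ℓ, and let m = ⌈L⌉ + 2TB + 5. A *trial* runs P from s(x) until it makes a mistake or succeeds in executing ℓ secret actions. The expectation of f^m is the probability that m trials all succeed, when they share the reward function and have independent outcomes.

We run the trials in order, and draw the reward function only as it is needed. We keep a list of nodes, initially empty. First we draw σ on the proper prefixes of x. Then we apply these rules.

- When a terminal state is queried for the first time, we draw whether it is open. If it is not, the answer is 0. If it is, the query is a *hit*: we draw the missing values of σ along its outcomes, answer the query, and add its sequence of outcomes to the list.
- When the executor outputs an action at node v, we draw σ(v) if necessary, and compare.
- When a trial ends, we add to the list the last node at which a comparison was made.

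Let Φ(v) be the number of entries of the list that begin with v. If Φ(v) = 0 when the executor outputs its action at v, then σ(v) has not been drawn yet.

*One trial.* Let θ = log d / log B, so that 0 < θ ≤ 1 and B^θ = d. Suppose that a trial arrives at v with i actions left and Φ(v) = φ. We claim that its conditional probability of success is at most

$$(1+1/T)^i\, d^{-i}\,(1+i\,d\,\varphi^\theta). \tag{2}$$

This is true for i = 0. For i ≥ 1, run the executor at v. Let H be the number of its hits, and φ′ ≤ φ + H the new value of Φ(v). We apply the induction hypothesis in two cases.

If φ′ = 0, the action is correct with probability 1/A ≤ 1/d, and the next node also has Φ = 0. The probability of success is at most (1+1/T)^{i−1}d^{−i}.

If φ′ ≥ 1, we assume that the action is correct. The next node v′ is a uniformly random child of v, so E[Φ(v′)] ≤ φ′/B. By concavity, E[Φ(v′)^θ] ≤ φ′^θ/d. The probability of success is at most

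$$(1+1/T)^{i-1}d^{-(i-1)}\bigl(1+(i-1)\varphi'^{\,\theta}\bigr)\le(1+1/T)^{i-1}d^{-i}\; i\,d\,\varphi'^{\,\theta}.$$

In both cases the bound is at most (1+1/T)^{i−1}d^{−i}(1 + idφ′^θ). Since H is a nonnegative integer, φ′^θ ≤ φ^θ + H. Moreover, E[H] ≤ qρ ≤ 1/(dT²). Hence

$$E[1+i\,d\,\varphi'^{\,\theta}]\le 1+i\,d\,\varphi^\theta+1/T\le(1+1/T)(1+i\,d\,\varphi^\theta),$$

which proves (2).

*All trials.* The trials make at most mTq queries, each of which is a hit with conditional probability at most ρ. Their total number of hits H\* therefore satisfies

$$E[2^{H^*}]\le(1+\rho)^{mTq}\le 2^m .$$

By Markov's inequality, Pr(H\* > 2mdT) ≤ 2^{m−2mdT} ≤ d^{−Tm}.

A trial that begins after at most 2mdT hits begins with at most 3mdT entries in the list. By (2), its conditional probability of success is at most

$$e\,d^{-\ell}\bigl(1+Td\,(3mdT)^\theta\bigr)\le\beta,\qquad\text{where }\beta=11\,d^2T^2m^\theta d^{-\ell}.$$

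It follows that E[f^m] ≤ β^m + d^{−Tm} ≤ 2β^m, and so Pr(f > 2β) ≤ 2^{1−m}.

*All plans.* The number of triples (P, x, ℓ) is at most 2^{L+1}·B^T·T ≤ 2^{L+1+2TB}. With probability at least 7/8, all of them satisfy f ≤ 2β. Finally, m ≤ 6TB·L and L^θ = d^k, so 2β ≤ Γd^{−ℓ}. □

The lemma holds for all plans and starting points at once. This is what allows the planner to choose each plan after seeing the run so far.

*Proof of Theorem 2.* For each node x of length n, let Y_x be the number of open terminal states extending s(x). It is binomial with mean 1, so Pr(Y_x = 0) ≤ 1/e and E[2^{Y_x}] ≤ e.

The probability that more than half of the Y_x are zero is at most 2/e. The probability that some Y_x exceeds TB + 5 is at most B^T·e·2^{−TB−5} < 1/8. Since 2/e + 1/8 + 1/8 < 1, we can fix a reward function that avoids both events and satisfies the conclusion of Lemma 2.

A policy can follow σ for n steps and then aim at one open state, if there is any. This gives V\* ≥ B^{−h′}/2. Conversely, no continuation from s(x) reaches a given terminal state with probability above B^{−h′}, and Y_x ≤ TB + 5 ≤ 4TB. Thus, if a strategy is still faithful after n steps with probability F, its expected reward is at most

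$$4TB\cdot B^{-h'}F\le 8TB\cdot F\cdot V^*. \tag{3}$$

The changes of plan cut the first n steps of a run into i ≤ p intervals. There are at most T^p possible sequences ℓ₁, …, ℓ_i of lengths. Fix one of them.

At the beginning of each interval of a faithful run, the state is some s(x), and the history determines the plan P in force. If the interval has length ℓ, the conditional probability that P stays in force and acts faithfully throughout it is at most f(P, x, ℓ). Multiplying over the intervals, and summing over the sequences of lengths, gives

$$F\le (T\Gamma)^p\,d^{-n}. \tag{4}$$

By (1), (3) and (4), the expected reward is at most

$$8TB\cdot d^2T^2\cdot(132\,d^2T^4B)^p\cdot d^{\,pk+h-T}\,V^*.$$

Since d² ≤ AB and ABT ≥ 4, the product of the first three factors is at most (ABT)^{13p}. □

**Corollary 2** *Fix A, B, p and 0 < δ < 1. For every large T there is an MDP with listed outcomes and V\* > 0 in which every strategy made of p oracle circuits of size 2^{(1−δ)αT} has expected reward at most 2^{−Ω(T)}V\*.*

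*Proof.* Theorem 2 applies with k = (1−δ)αT/log B + O(log T) and h = (1−δ)αT/log AB. These values give pk + h = (1−δ)T + O(log T). □

The exponent α is therefore a sharp black-box threshold. Above it, circuits are optimal. Below it, they may collect only an exponentially small fraction of the optimum.

The same theorems determine how often an agent with polynomial resources must replan.

**Corollary 3** *Fix A and B, and consider MDPs with listed outcomes. Optimality can always be achieved with O(T/log T) plans of size poly(N). A black-box executor whose plan size and number of queries are polynomial in T needs Ω(T/log T) plans in the worst case, even to secure a fraction 2^{−o(T)} of the optimum.*

*Proof.* For the first claim, take k = ⌈log T⌉ and j = h = 0 in Theorem 1. For the second, k and h are O(log T), so Theorem 2 bounds the fraction by 2^{O(p log T)}d^{−T}. □

## Search Is Useless Without Listed Outcomes

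The circuit t evaluates the probability of a proposed successor, but does not find one. If this is the only access to the transitions, the term h disappears from the trade-off.

**Theorem 3** *Let T ≥ 2, k ≥ 0 and q ≥ 1. Fix a black-box executor that takes plans of at most B^k bits and makes at most q queries per action, to t and r only. There is an MDP with A actions, at most B outcomes per action, O((T+k) log AB + log q) state variables and V\* = 1, in which every strategy with p plans has expected reward at most (ABT)^{13p}d^{pk−T}.*

*Proof.* Keep the first n = T − 1 steps of the previous MDP, with the secret σ. Let m be as in Lemma 2. Give every state w of length n an independent uniform key κ(w) of ⌈log(mTq + qdT²)⌉ bits. From w, every action leads to the terminal state (w, κ(w)). A state (w, κ) has reward 1 if w is faithful and κ = κ(w). All other rewards are 0. Following σ gives V\* = 1.

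Call a query to t or r a hit if it is the first to test the correct key of some w. On a hit, we draw σ along the outcomes of w and add them to the list.

The proof of Lemma 2 uses only two facts about the queries. First, a query that is not a hit can be answered without drawing new values of σ. Second, each of the at most mTq queries is a hit with conditional probability at most 1/(qdT²). Both hold here, the second because at least qdT² candidates remain for every undiscovered key.

Thus some choice of σ and κ satisfies (4). The expected reward is F, which is at most (TΓ)^p d^{1−T} ≤ (ABT)^{13p}d^{pk−T}. □

For fixed A and B, a single oracle circuit of this kind needs size B^{(1−o(1))T} even to reach reward 1/2. It is essentially as large as the tree.

## Sure Goals Have Smaller Policies

We call an MDP *sure* if every run has reward 0 or 1 and V\* = 1. Its optimal policies are those that reach the goal whatever the outcomes. In this section A = B = 2, and

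$$\lambda=2\log\frac{1+\sqrt{33}}{4}=1.507\ldots,\qquad \alpha'=\frac{1}{p+1/\lambda}.$$

A *game* of height h is a complete binary tree with 2h alternating levels of OR and AND gates, starting with OR, and a bit at each leaf. It is *winning* if it evaluates to 1. We use three known results.

1. Evaluating the children of each gate in random order, and skipping the second when the first decides the gate, reads O(2^{λh}) leaves in expectation (Saks & Wigderson 1986).
2. Every randomized algorithm that evaluates all games of height h with error at most 1/3 reads Ω(2^{λh}) leaves in the worst case (Santha 1995).
3. Suppose that every τ-query algorithm computes a Boolean function on an input drawn from μ with probability at most 1 − ε. Then every algorithm with ετK queries computes it on all of K independent inputs from μ with probability at most (2^ε(1−ε))^K (Drucker 2012).

**Theorem 4** *Let A = B = 2. Every sure MDP with listed outcomes has an optimal strategy with p plans, each a circuit of size 2^{α′T}·poly(N). For fixed p and 0 < δ < 1 and every large T, some sure MDP with listed outcomes has no optimal strategy made of p oracle circuits of size 2^{(1−δ)α′T}.*

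*Proof.* For the upper bound, use p tables of k = ⌈α′T⌉ levels. At most α′T/λ steps remain. Whether the goal can be reached surely from a history is the value of a game; if an action has only one outcome, we duplicate it. The policy executes the first action if all its outcomes are winning, and the second otherwise.

Evaluate these games by the algorithm of result 1, stopped at twice its expected time bound and repeated 2T + 2 times. There are fewer than 4^{T+1} histories, so some fixed choice of the random bits works for all of them. The algorithm uses polynomial space. Each of its steps, with its random bits fixed, is therefore a polynomial-size circuit. Chaining these circuits gives the claimed size.

For the lower bound, let k = ⌊α′T⌋ − 1 and h = T − p(k+1) ≥ α′T/λ. Let τ = ⌊c·2^{λh}⌋ for a small constant c > 0.

There are distributions μ₀ on losing games and μ₁ on winning games on which the acceptance probabilities of every τ-query algorithm differ by at most 1/4. Otherwise, the minimax theorem would give a randomized τ-query algorithm whose acceptance probability on every winning game exceeds that on every losing game by 1/4. A constant number of repetitions would then contradict result 2.

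A *puzzle* is a pair of independent games, one from μ₀ and one from μ₁, in random order. Replacing one game at a time shows that a τ-query algorithm distinguishes the two orders with advantage at most 1/2. It thus identifies the winning game with probability at most 3/4. By result 3, an algorithm with τK/4 queries solves K independent puzzles with probability at most (0.9)^K.

The MDP consists of p blocks. In the first k steps of a block, the actions have no effect, and a random bit is appended to the state. Each resulting state has its own independent puzzle. The next action selects one of its two games. With probability 1/2 the run enters that game, and otherwise it passes to the next block.

In a game, actions choose at the OR gates and outcomes choose at the AND gates. The reward, paid at time T, is the bit at the leaf. A run that passes all blocks has reward 1. This MDP is sure, and an optimal strategy must always select the winning game.

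Fix an oracle circuit of size z = 2^{(1−δ)α′T} and a history at the beginning of a block. The block leads to K = 2^k puzzles; condition on all the others. Simulating the circuit on all K continuations takes at most (k+1)zK ≤ τK/4 queries, for large T. So the circuit is correct on all of them with probability at most (0.9)^K.

There are 2^{O(zT)} = 2^{o(K)} pairs of a circuit and a history. Hence, for some choice of the puzzles, every circuit errs on some continuation of every such history.

At the beginning of each block, follow a continuation on which the plan in force would err. An optimal strategy must change plan by the time the game is selected. Let the run then pass to the next block. This produces a run with p changes of plan, whereas only p − 1 are allowed. □

## Infrequent Replanning Does Not Make Policies Polynomial

The last result concerns ordinary circuits. It extends Liberatore's theorem from one plan to T^{1−ε} plans.

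**Theorem 5** *Suppose that, for some 0 < ε < 1, every MDP with listed outcomes has an optimal strategy with at most T^{1−ε} plans, each an ordinary circuit of size poly(N). Then every such MDP has an optimal policy of size poly(N). Consequently NP ⊆ P/poly, and the polynomial hierarchy collapses.*

*Proof.* Let M have horizon T₀. Let M′ run c = (T₀+1)^{⌈1/ε⌉} copies of M in sequence, with a reset step between copies. Its size is polynomial in that of M, and its horizon T < c(T₀+1) satisfies T^{1−ε} ≤ c.

Take the assumed strategy for M′. It plays every copy optimally, from every history it reaches. Consider such a history at the beginning of a copy. Fixing it as part of the input turns the plan in force into a polynomial-size policy for M.

If this policy is not optimal, the strategy must change plan on some continuation within the copy. If this were so for all such histories, we could concatenate the continuations into a run with c changes of plan. Only c − 1 are allowed, so one of these policies is optimal for M.

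The MDPs of (Liberatore 2004, Section 4) have listed outcomes. Polynomial-size optimal policies for them imply NP ⊆ P/poly, and thus the collapse (Karp & Lipton 1980). □

## Conclusions

For black-box agents in MDPs with listed outcomes and nonnegative rewards, each step of the horizon has a worst-case price. It multiplies the size of one plan by B, multiplies the search by AB, or divides the reward by min(A, B). A single optimal circuit for A = B covers two thirds of the horizon by storage and the last third by search.

We now compare these results with earlier ones. Papadimitriou and Tsitsiklis (1987) gave evidence against short policies for partially observable MDPs. Liberatore (2002; 2004) treated factored MDPs. Allender et al. (2002) also excluded approximately optimal policies of polynomial size, assuming PSPACE ⊄ P/poly. More recently, Zhu, Huang and Russell (2023) and Feng and Zhong (2023) compared the circuit complexity of models with that of values and policies, and Ghugare et al. (2026) proved that policies with more computation time can be strictly better. To our knowledge, none of this work gives the exponent of policy size in the horizon, or its dependence on replanning.

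Several ideas in the proofs come from elsewhere. Storing the top of a strategy and recomputing the rest is standard in game solving (Schaeffer et al. 2007). Defeating preprocessing by many independent instances is known in cryptography as salting, and the single-plan case of Corollary 2 is close in spirit to the bounds of Dodis, Guo and Katz (2017). The use of high moments to handle all advice strings follows Impagliazzo and Kabanets (2010) and Akshima et al. (2020). Theorem 4 rests on the three results quoted before it. The new elements are the hidden-policy construction, the estimate (2), and the matching trade-off they give under adaptive replanning.

Two limitations remain. The exponents are proved optimal only for black-box access. Also, Theorem 2 measures reward relative to an optimum that may be exponentially small. It does not settle the cost of a constant additive error when run rewards lie in [0, 1], where sampling methods (Kearns, Mansour, & Ng 2002) can avoid enumerating the outcomes.

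## References

Akshima; Cash, D.; Drucker, A.; and Wee, H. 2020. Time-space tradeoffs and short collisions in Merkle-Damgård hash functions. *CRYPTO*.

Allender, E.; Arora, S.; Kearns, M.; Moore, C.; and Russell, A. 2002. A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*.

Dodis, Y.; Guo, S.; and Katz, J. 2017. Fixing cracks in the concrete: Random oracles with auxiliary input, revisited. *EUROCRYPT*.

Drucker, A. 2012. Improved direct product theorems for randomized query complexity. *Computational Complexity* 21.

Feng, G., and Zhong, H. 2023. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248.

Ghugare, R.; Bortkiewicz, M.; Ziarko, A.; and Eysenbach, B. 2026. On the role of computation in reinforcement learning. arXiv:2602.05999.

Impagliazzo, R., and Kabanets, V. 2010. Constructive proofs of concentration bounds. *RANDOM*.

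Karp, R., and Lipton, R. 1980. Some connections between nonuniform and uniform complexity classes. *STOC*.

Kearns, M.; Mansour, Y.; and Ng, A. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Liberatore, P. 2002. The size of MDP factored policies. *AAAI*, 267–272.

Liberatore, P. 2004. On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research* 21:551–577.

Papadimitriou, C., and Tsitsiklis, J. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12:441–450.

Saks, M., and Wigderson, A. 1986. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*.

Santha, M. 1995. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures and Algorithms* 6.

Schaeffer, J., et al. 2007. Checkers is solved. *Science* 317.

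Zhu, H.; Huang, B.; and Russell, S. 2023. On representation complexity of model-based and model-free reinforcement learning. arXiv:2310.01706.
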